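# Distributed Distribution Estimation under Arbitrary Norm Losses

Claude

*Autonomous unpublished manuscript*

**Abstract.** Each of $m$ terminals holds $n$ independent samples from an unknown distribution on $k$ symbols and may send $l$ bits. The minimax rates of this problem have so far been studied one loss at a time. We determine them, up to logarithmic factors, for every norm loss, or equivalently for every integral probability metric. The result covers all $m,n,k,l$ with $n2^l\ge k$, a condition that cannot be dropped. The loss enters only through its fat-shattering profile, and the hardest subproblem is always total variation estimation on a sub-alphabet. The formula explains the known elbow of the $\ell^p$ rates and gives the rates under Wasserstein and halfspace losses. The protocol learns a multilevel decomposition of the samples from a few transmitted symbols. Its analysis rests on an inequality that linearizes any vector-valued statistic without knowledge of the sampling distribution.

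## I. Introduction

In federated learning and related applications, data are spread over many terminals whose messages must be short. A basic task is to learn the distribution of the data. The right measure of error depends on how the estimate will be used. If it is to predict the means of the functions in a class $\mathcal H$, the error is $\sup_{f\in\mathcal H}|\hat Pf-Pf|$. Without communication constraints, Vapnik–Chervonenkis theory and its scale-sensitive extension [1] describe this error for every class. Under communication constraints, no comparable theory has been available.

For one sample per terminal, the $\ell^1$, $\ell^2$ and $\ell^p$ losses were studied in [2]–[4]. For $n>1$ samples, Acharya, Canonne, Liu, Sun and Tyagi [5] found the $\ell^1$ rates in most regimes. The closest work to ours is that of Yuan, Guo and Huang [6]. They treated $\ell^p$ losses in most regimes by a family of adaptive refinement protocols, and discovered an elbow at $p=2$. They later applied these protocols to $L^2$ function estimation [7]. The protocols allocate resources among entries or blocks of the distribution, so they depend on the loss being a sum over entries.

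General losses have been considered in neighboring models. Examples are non-interactive local privacy with one sample per user [8], statistical queries [9], and distributed summaries of worst-case data [10]. These results do not describe the trade-off between the local sample size and the message length.

In this work we find that trade-off for every norm.

- We prove one formula for the optimal rate, valid whenever $n2^l\ge k$. It assumes no symmetry or coordinate structure of the loss, and no lower bound on the number of terminals.
- We attain the formula by a multilevel refinement protocol, which reduces any norm loss to polylogarithmically many isotropic mean estimation problems. Two rounds suffice if $n\le ml$ and the messages have at least logarithmic length. The matching lower bound allows unrestricted interaction.
- The main tool is a linearization inequality for bagged statistics with values in an arbitrary normed space (Lemma 2).

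Section II formulates the problem and Section III states the results. Sections IV–VI prove the upper bound, and Section VII proves the lower bound. Section VIII discusses what remains open.

## II. Problem Formulation

Let $\mathcal W$ be an alphabet of size $k\ge2$, and let $\Delta_{\mathcal W}$ be the set of distributions on it. For a scalar, vector or matrix valued function $h$, write $Ph=\sum_wP(w)h(w)$.

There are $m$ encoders with $n$ samples each. All samples are i.i.d. from an unknown $P\in\Delta_{\mathcal W}$. Encoder $i$ sends $B_i\in\{0,1\}^l$, which may depend on its samples, on $B_1,\dots,B_{i-1}$, and on private and common randomness. The decoder outputs $\hat P\in\Delta_{\mathcal W}$.

The loss is an arbitrary seminorm $\|\cdot\|$ on $\mathcal V=\{a\in\mathbb R^{\mathcal W}:\sum_wa(w)=0\}$. These losses are exactly the integral probability metrics $\sup_{f\in\mathcal H}|\hat Pf-Pf|$ of bounded classes $\mathcal H$. We study
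$$R(m,n,l)=\inf_{\text{protocols}}\ \sup_{P\in\Delta_{\mathcal W}}\mathbb E\|\hat P-P\|.$$

*Remark 1.* This is the sequentially interactive model of [6]. A protocol has $r$ *rounds* if its encoders form $r$ batches and each encoder uses only the messages of earlier batches. In the more general *blackboard* model, $ml$ bits in total are written in public, one at a time. The transcript and the common randomness determine who writes next.

Throughout, $L=\log_2(2mnk)\ge2$, and $c,C$ are positive absolute constants that may change from line to line. We write $a\lesssim b$ if $a\le L^Cb$, and $a\approx b$ if $a\lesssim b\lesssim a$. The symbols $\wedge,\vee$ denote minimum and maximum, and $\preceq$ is the positive semidefinite order.

## III. Main Results and Our Methods

### A. Optimal Rates for an Arbitrary Norm

Define the *profile* of the loss by
$$\sigma_j=\max_{I\subseteq\mathcal W,\ |I|=j}\ \min\{\|a\|:\ a\in\mathcal V,\ \operatorname{supp}a\subseteq I,\ \|a\|_1=1\},\qquad 2\le j\le k,$$
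and put $\sigma_j=0$ for $j>k$. The profile is non-increasing, and $2\sigma_2$ is the diameter of $\Delta_{\mathcal W}$. By duality, $\sigma_j$ is the largest scale at which $j$ symbols are shattered by the closed symmetric convex hull of $\mathcal H$, with constants added.

For real $l>0$, put
$$\rho_j(m,n,l)=\begin{cases}1\wedge\left(\sqrt{\dfrac{j}{mn}}+\dfrac{j}{\sqrt{ml\,(n\vee j)}}\right),& j\le ml,\\[2mm] 1,& j>ml,\end{cases}$$
and
$$\Phi(m,n,l)=\max_{2\le j\le k}\ \sigma_j\,\rho_j(m,n,l).$$

**Theorem 1.** *There are absolute constants $c,C>0$ such that the following hold for every seminorm and all $m,n,k,l$.*

*(a) $R(m,n,l)\ge cL^{-1/2}\,\Phi(m,n,l)$. This also holds for blackboard protocols.*

*(b) If $n2^l\ge k$, then $R(m,n,l)\le L^C\,\Phi(m,n,l/L^C)$.*

*(c) If $2^l\ge k\vee(n+1)$, the bound in (b) is attained with at most $L+2$ rounds. If moreover $n\le ml$, it is attained with two rounds.*

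The quantity $\rho_j$ is the $\ell^1$ rate on $j$ symbols. Part (a) follows by restricting $P$ to a sub-alphabet on which the loss dominates $\sigma_j\|\cdot\|_1$. The substance of the theorem is part (b): no loss has any other obstruction.

The method behind (b) is as follows. We regard a sample as a vector in $\mathcal V$ and split it into levels $j=1,2,4,\dots$ and a remainder. Level $j$ has about $j$ coordinates, and estimating its mean from $N$ samples costs about $\sigma_j\sqrt{j/N}$. For $j\le n$, each encoder sends local averages of about $l$ coordinates, which gives $N\approx mn(1\wedge l/j)$. The higher levels and the remainder are estimated from about $m(l\wedge n)$ raw samples. The difficulty is that the splitting must be adapted to $P$, and must be learned from far fewer samples than are needed to learn $P$ in total variation.

*Remark 2.* If $n2^l\ge k$, and either $n\le ml$ or $k\le ml/L^C$, then the theorem gives simply $R\approx\Phi(m,n,l)$. Indeed, replacing $l$ by $l/L^C$ multiplies $\rho_j$ by at most $L^{C/2}$, unless $ml/L^C<j\le ml$. For such $j$, the condition $n\le ml$ gives $\rho_j(m,n,l)\ge L^{-C}$.

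*Remark 3.* The condition $n2^l\ge k$ is needed, up to logarithmic factors. Under the $\ell^1$ loss, $R\ge c(1\wedge k/\sqrt{mn2^l})$ by [5]. When $n2^l<k$ and $mn2^l\ge k^2$, this exceeds $\Phi$ by a factor of order at least $\sqrt{k/(n2^l)}$.

### B. Optimal Rates for Specific Losses

**Corollary 1.** *Suppose that $\sigma_j\approx j^{-\alpha}$ for $2\le j\le k$, and that $ml<k\le n2^l$. Then, with constants depending on $\alpha$,*
$$R(m,n,l)\approx\begin{cases}(m(l\wedge n))^{-\alpha},&0\le\alpha\le\frac12,\\ (mn)^{-1/2}+n^{1/2-\alpha}(ml)^{-1/2}+(ml)^{-\alpha},&\frac12\le\alpha\le1,\\ (mn)^{-1/2}+(ml)^{-\alpha},&\alpha\ge1.\end{cases}$$

*Proof.* For $\alpha\le1/2$, use $\rho_j\le1\wedge2\sqrt{j/(m(l\wedge n))}$, and note that $\rho_j=1$ at $j=m(l\wedge n)+1$.

For $\alpha\ge1/2$, the indices $j>ml$ contribute $(ml)^{-\alpha}$, and the first term of $\rho_j$ contributes $(mn)^{-1/2}$. The second term contributes $j^{1-\alpha}/\sqrt{ml(n\vee j)}$. This is largest at $j=n\vee2$ if $\alpha\le1$, and at $j=2$ otherwise. If $n>ml$, its value at $j=n$ is at most $(ml)^{-\alpha}$.

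All three expressions change by polylogarithmic factors when $l$ is replaced by $l/L^C$. ∎

The table lists four examples. The dimension $d$ is fixed, and constants may depend on it.

| Loss | Alphabet | $\alpha$ |
|---|---|---|
| $\ell^p$, $1\le p\le\infty$ | any | $1-1/p$ |
| Wasserstein $W_1$ | uniform grid in $[0,1]^d$ | $1/d$ |
| Largest error over halfspaces | uniform grid in $[0,1]^d$, $d\ge2$ | $1/2+1/(2d)$ |
| Kolmogorov | ordered | $1$ |

These exponents are obtained as follows.

- For $\ell^p$, use Hölder's inequality and vectors with entries of nearly equal size.
- For $W_1$ on any finite metric space, $2\sigma_j$ is exactly the largest possible minimum distance among $j$ points.
- For halfspaces, sum-zero weights $a$ on a $\delta$-separated subset of $[0,1]^d$ satisfy $\|a\|\ge c_d\sqrt\delta\,\|a\|_2$ [11]. Conversely, any $j$ points have a $\pm1$ coloring with halfspace discrepancy $O_d(j^{1/2-1/(2d)})$ [12]. Setting the surplus entries of one color to zero gives a vector in $\mathcal V$.
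- For the Kolmogorov loss, partial sums give $\sigma_j=1/(2j-2)$.

Thus the elbow at $p=2$ found in [6] is the case $\alpha=1/2$ of a general transition, and there is a second elbow at $\alpha=1$. Between them, the centralized rate requires about $n^{2-2\alpha}$ bits per terminal when $m\ge n$. For $\ell^p$ this is the budget $n^{2/p}$ observed in [6]. For halfspaces it is $n^{1-1/d}$.

## IV. The Multilevel Decomposition

We first normalize the loss for the upper bound. The case $\sigma_2=0$ is trivial. Since $\Phi\ge\sigma_2/\sqrt{mn}$, adding $\sigma_2\|\cdot\|_1/(mn)$ to the loss at most doubles $\Phi$. So we assume that $\|\cdot\|$ is a norm, scaled so that $\sigma_2=1/2$. Put
$$s_j=\sigma_j+\frac1{mn}\quad(j\ge2),\qquad s_1=s_2.$$

Fix a symbol $w_0$ and let $x(w)=\delta_w-\delta_{w_0}\in\mathcal V$, where $\delta_w$ is the point mass at $w$. Then $\|x(w)\|\le1$ and $Px=P-\delta_{w_0}$. It suffices to estimate $Px$ by a vector in $\mathcal V$, because passing to a nearest distribution at most doubles the error.

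For a random vector $Z$ in $\mathcal V$, write $[\![Z]\!]=(\mathbb E\|Z\|^2)^{1/2}$. For a linear map $A:\mathbb R^D\to\mathcal V$, write $\gamma(A)=(\mathbb E_\xi\|A\xi\|^2)^{1/2}$, where $\xi$ is standard Gaussian. The variables $\epsilon_a$ are independent uniform signs. We use symmetrization and the contraction principle freely [13, Chs. 4 and 6]. In particular, deleting terms does not increase the moments of $\|\sum_a\epsilon_av_a\|$.

**Proposition 1.** *There is an absolute constant $C_0\ge1$ with the following property. Let $1\le J\le mn$ be a power of two. From at most $C_0(J-1)L^3$ i.i.d. samples of an unknown distribution $Q$, one can compute a set $\mathcal K\subseteq\mathcal W$ and a decomposition*
$$x(w)=\sum_{j=1,2,4,\dots,J/2}A_jz_j(w)+r(w),\qquad w\in\mathcal K,$$
*with maps $z_j:\mathcal W\to\mathbb R^{D_j}$, $r:\mathcal W\to\mathcal V$ and linear maps $A_j:\mathbb R^{D_j}\to\mathcal V$, such that:*

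1. *$\mathbb E\,Q(\mathcal K)\ge1/2$.*
2. *$D_j\le k\wedge C_0jL^2$, and $\|z_j(w)\|_2\le1$ for all $w$. The largest eigenvalue $\beta_j$ of $Q(z_jz_j^\top)$ is at most $1/j$, except with probability $2^{-3L}$.*
3. *$\mathbb E\,\gamma(A_j)^2\lesssim(js_j)^2$.*
4. *For every $N$ and fresh samples $X_a\sim Q$, $\ \mathbb E\|\sum_{a\le N}\epsilon_ar(X_a)\|\lesssim(N+J)s_J$.*

*The expectations include the samples used in the construction.*

The telescoping form is that of multilevel Monte Carlo [14]. Measuring an ellipsoid by its Gaussian norm follows work on vector balancing [15]. The proposition is proved in Appendix C from the next two lemmas.

### A. Approximation by Few Symbols

Let $M_j=\lceil C_1jL^2\rceil+1$, where $C_1$ is the absolute constant of Fact 1 in Appendix A.

**Lemma 1.** *Let $2\le j\le mn$ and $M=M_j$. There is a set $G\subseteq\mathcal W$ with $|G|<M$ such that the following holds for every $Q$. Let $S_1,\dots,S_M,X_1,\dots,X_M$ be i.i.d. from $Q$, and let $V$ be the span of the vectors $x(w)$ with $w\in G\cup\{S_1,\dots,S_M\}$. Then*
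$$\Big(\mathbb E\operatorname{dist}\Big(\sum_{a\le M}x(X_a),V\Big)^2\Big)^{1/2}\lesssim js_j.$$

The proof is in Appendix B.

### B. Linearization by Bagging

The nearest point of $V$ in Lemma 1 is a nonlinear function of all the samples, and no encoder sees them all. We need an approximation that is a sum over samples. The Hájek projection has this form, but computing it requires knowledge of $Q$. The next lemma replaces that knowledge by two samples per argument.

**Lemma 2.** *Let $\Psi:\mathcal W^M\to\mathcal V$ be any map, and let $X,Y,Y'$ be independent with law $Q^{\otimes M}$. Choose each $Z_a$ from $\{Y_a,Y'_a\}$ by an independent fair coin. Let $Z^{a\to w}$ be $Z$ with its $a$-th entry replaced by $w$, and put*
$$\psi_a(w)=\mathbb E\big[\Psi(Z^{a\to w})-\Psi(Z)\,\big|\,Y,Y'\big].$$
*Then*
$$\Big[\!\!\Big[\sum_{a\le M}\psi_a(X_a)\Big]\!\!\Big]\le24\lceil\log_2k\rceil^2\,[\![\Psi(X)]\!].$$

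The proof adapts the polynomial argument behind Pisier's logarithmic bound on the Rademacher projection [16]. For the effect of bagging on the deletion of a single sample in a normed space, see [17].

*Proof.* Let $K=[\![\Psi(X)]\!]$. For $t\in\mathbb C$ define
$$(T_t\phi)(w,y,y')=t\phi(w)+\tfrac{1-t}2\big(\phi(y)+\phi(y')\big).$$
Apply $T_t$ to every argument of $\Psi$ and evaluate at $(X,Y,Y')$. This gives a polynomial $H(t)=\sum_iH_it^i$ with random coefficients in $\mathcal V$. Differentiation at zero gives $H_1=\sum_a\psi_a(X_a)$.

For $0\le t\le1$, $H(t)$ is a convex combination of vectors distributed as $\Psi(X)$. Hence $[\![H(t)]\!]\le K$.

For scalar $\phi$ and complex $t$,
$$\|T_t\phi\|_{L^2(Q^{\otimes3})}^2=|Q\phi|^2+\Big(|t|^2+\tfrac12|1-t|^2\Big)\operatorname{Var}_Q\phi.$$
The bracket is at most $1$ when $|t|\le1/3$. On that disc, $T_t$ and its tensor powers are therefore contractions between Hilbert spaces.

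Take an Auerbach basis of $\mathcal V$, that is, a basis of unit vectors whose coordinate functionals have norm one. Cauchy's estimate in each coordinate gives $[\![H_i]\!]\le k3^iK$.

Let $D=\lceil\log_2k\rceil$. On $[0,1/6]$, the terms of degree above $D$ contribute at most $k2^{-D}K\le K$. So $[\![\sum_{i\le D}H_it^i]\!]\le2K$ on this interval. By Markov's polynomial inequality, the derivative of a real polynomial of degree at most $D$ on $[0,1/6]$ is bounded by $12D^2$ times its supremum. Applying this after composition with a norming functional of $H_1$ gives $[\![H_1]\!]\le24D^2K$. ∎

## V. The Protocol for Long Messages

A *word* is a string of $b=\lceil\log_2(k\vee(n+1))\rceil\le L$ bits.

**Proposition 2.** *Let $u,g$ be integers with $1\le u\le n$ and $2C_0L^3\le g\le m$. Let $J$ be the largest power of two with $C_0JL^3\le gu$, and put*
$$\Theta=s_J+\max_{1\le j\le J}s_j\left(\sqrt{\frac j{gn}}+\frac j{\sqrt{gu(n\vee j)}}\right).\tag{1}$$
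*There is a protocol with risk $\lesssim\Theta$ that uses at most $L+2$ rounds and at most $CL^2$ groups of $g$ encoders, each encoder sending $u$ words. A two-round version has risk $\lesssim\Theta\sqrt{1\vee n/(gu)}$.*

### A. The Multilevel Refinement Protocol

*1) Learning the decomposition.* Let $T=\lceil L\rceil$, $n_0=\lfloor n/u\rfloor$ and $\mathcal W_1=\mathcal W\setminus\{w_0\}$. Each stage $t=1,\dots,T$ uses a new group.

Each encoder of the group forms $u$ disjoint chunks of $n_0$ samples. For each chunk it reports the first sample that lies in $\mathcal W_t$, or $w_0$ if there is none. This device is also used in [5], [6]. Given the past, the $gu$ reports are i.i.d. with some law $Q_t$.

Apply Proposition 1 to the reports, obtaining $\mathcal K_t$, $A_{t,j}$, $z_{t,j}$ and $r_t$. Set $z_{t,j}$ and $r_t$ to zero outside $\mathcal W_t\cap\mathcal K_t$, and let $\mathcal W_{t+1}=\mathcal W_t\setminus\mathcal K_t$. After stage $T$, all parties know the identity
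$$x=\sum_{t,j}A_{t,j}z_{t,j}+\sum_tr_t+x\mathbf 1_{\mathcal W_{T+1}}\qquad\text{on }\mathcal W.\tag{2}$$

*2) Refining the low levels.* Use a new group for each pair $(t,j)$ with $j\le n$. Split the coordinates of $z_{t,j}$ into $\lceil C_0jL^2/u\rceil\le g$ blocks of size at most $u$, some possibly empty. Assign to each block
$$g_j=\big\lfloor g/\lceil C_0jL^2/u\rceil\big\rfloor\gtrsim g(1\wedge u/j)$$
encoders.

Each encoder averages the coordinates of its block over its $n$ samples. It rounds each average, independently and without bias, to a neighboring point of the grid of spacing $2/n$ in $[-1,1]$. The decoder averages these words and applies $A_{t,j}$.

*3) Estimating the other terms.* In the same round as step 2, one more group sends $gu$ raw samples. The mean of every other term in (2) is estimated by its empirical mean. The decoder adds all the estimates.

### B. Error Analysis

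Let $\mu_t=P(\mathcal W_t)$. On $\mathcal W_t$ we have $Q_t=\kappa_tP$, where
$$\kappa_t=\sum_{i=0}^{n_0-1}(1-\mu_t)^i\ge1\vee\frac1{\mu_t+1/n_0}.$$
The last bound uses $(1-\mu)^{n_0}\le1/(1+n_0\mu)$.

Since $P\le Q_t$ on $\mathcal W_t$, properties 2 and 4 of Proposition 1 hold with $P$ in place of $Q_t$. For property 4, keep each sample from $Q_t$ with probability $1/\kappa_t$ and use contraction.

Property 1 gives $\mathbb E\mu_{t+1}\le\frac12(\mathbb E\mu_t+1/n_0)$. Therefore
$$\mathbb E\mu_{T+1}\le2^{-T}+1/n_0\le3u/n.\tag{3}$$
There are $O(L^2)$ terms in (2), so we may bound their errors separately.

*The levels.* Let $Y_a$ be independent vectors in the Euclidean unit ball of $\mathbb R^D$, with $D\le k$ and $\sum_a\mathbb EY_aY_a^\top\preceq vI$. Then
$$\mathbb E\Big\|A\sum_a(Y_a-\mathbb EY_a)\Big\|\le C\gamma(A)\sqrt{v+L}.\tag{4}$$
To see this, symmetrize with standard Gaussian multipliers. Given the $Y_a$, the resulting sum is Gaussian with covariance $H=\sum_aY_aY_a^\top\preceq\lambda_{\max}(H)I$. The expected norm of its image is thus at most $\gamma(A)\lambda_{\max}(H)^{1/2}$. Now apply Fact 2 of Appendix A.

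Fix $(t,j)$ and condition on step 1.

- If $j>n$, let the $Y_a$ be the values of $z_{t,j}$ at the raw samples, and put $N=gu$.
- If $j\le n$, let the $Y_a$ be the values of $z_{t,j}$ at the group's samples, each projected on the block of its encoder, and put $N=g_jn$.

In both cases $\sum_a\mathbb EY_a=N\,Pz_{t,j}$, and (4) applies with $v=N\beta_{t,j}$. Also $N\ge j$ and $\mathbb E\beta_{t,j}\le1/j+2^{-3L}\le2/j$. By property 3 and the Cauchy–Schwarz inequality, the expected error before rounding is
$$\lesssim js_j\frac{\sqrt{2N/j+L}}N\lesssim s_j\sqrt{j/N}\lesssim\Theta.\tag{5}$$

*Rounding.* Suppose that $j\le n$ and the grid has spacing $\omega\lesssim(jn)^{-1/2}$, as is true for $\omega=2/n$. Given the samples, the rounding errors are independent, centered and bounded by $\omega$. By Gaussian symmetrization and contraction, they contribute at most $C\gamma(A_{t,j})\omega/\sqrt{g_j}$. In expectation this is again $\lesssim s_j\sqrt{j/N}$.

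*The remainders.* By symmetrization and property 4, the error for $r_t$ is $\lesssim(gu+J)s_J/(gu)\le2s_J$.

*The leftover symbols.* For any symbols $w_1,\dots,w_N$,
$$\mathbb E\Big\|\sum_{a\le N}\epsilon_ax(w_a)\Big\|\lesssim Ns_J+\max_{j\le J}s_j\sqrt{jN}.\tag{6}$$
This is a standard chaining bound, proved in Appendix A. The number $N$ of raw samples in $\mathcal W_{T+1}$ is at most $gu$, and $\mathbb EN\le3gu^2/n$ by (3). Symmetrize, apply (6), and divide by $gu$. The error for the last term of (2) is then $\lesssim s_J+\max_{j\le J}s_j\sqrt{j/(gn)}\le\Theta$.

This proves the first assertion of Proposition 2.

### C. The Two-Round Version

Let all $T$ groups of step 1 send $gu$ raw samples each, simultaneously. At stage $t$, use the $\nu_t$ samples of group $t$ that lie in $\mathcal W_t$. Given $\nu_t$ and the earlier stages, they are i.i.d. from $Q_t=P(\cdot\mid\mathcal W_t)$. If $\mu_t=0$, take any $Q_t$.

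Apply Proposition 1 with the largest power of two $J_t\le J$ such that $C_0(J_t-1)L^3\le\nu_t$. Then $J_t\gtrsim\nu_t+1$. We again have $P\le Q_t$ on $\mathcal W_t$, and now $\mathbb E\mu_{T+1}\le2^{-T}$. So only the bound for $r_t$ changes.

Let $\nu'_t$ count the raw samples of step 3 that lie in $\mathcal W_t$. Given $\mathcal W_t$, the counts $\nu_t$ and $\nu'_t$ are i.i.d. binomial, so $\mathbb E[\nu'_t/(\nu_t+1)]\le1$. By property 4, the error for $r_t$ is
$$\lesssim\frac{\mathbb E[(\nu'_t+J_t)s_{J_t}]}{gu}\lesssim\frac{\max_{j\le J}js_j}{gu}\le\Theta\sqrt{1\vee\frac n{gu}}.$$
This completes the proof of Proposition 2. ∎

## VI. The Protocol for Short Messages

**Proposition 3.** *Suppose that $n2^l\ge k$. For $g$ as in Proposition 2 and $u=1$, risk $\lesssim\Theta$ is attained by at most $CL^3g$ encoders that send $l$ bits each.*

We simulate each word of the protocol in Section V-A using $O(L)$ encoders. The two devices below are variants of distributed simulation [3] and of localization followed by refinement [5].

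First, every encoder replaces each of its samples by a uniform symbol with probability $1/2$. Estimating the resulting mixture is enough, at the cost of a constant factor. So we may assume that $P(w)\ge1/(2k)$ for all $w$.

### A. Simulating a Symbol

Let $Z=\mathcal W_t$ for a report of stage $t$, and $Z=\mathcal W$ for a raw sample. If $|Z|<2^l$, one encoder sends the word directly. Otherwise one encoder says whether it has a sample in $Z$. If it has none, the word is $w_0$. If it has one, we generate a symbol from $P(\cdot\mid Z)$ as follows.

Partition $Z$ into two nearly equal parts if $|Z|>2(2^l-1)$, and into singletons otherwise. Arrange the parts in two lists of at most $2^l-1$ parts each.

In a *trial*, a common fair coin selects a list, and a new encoder inspects its first sample in $Z$. If this sample exists and its part is on the list, the encoder names the part. Otherwise it sends $0$. After a success, replace $Z$ by the named part, and continue until $Z$ is a singleton.

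Conditionally on success, a part $Z'$ is named with probability $P(Z'\mid Z)$. So the output has exactly the required law.

Every set that we partition has at least $2^{l-1}$ elements, and hence $nP(Z)\ge1/4$. A trial therefore succeeds with probability at least $(1-e^{-1/4})/2>1/10$. At most $\lceil\log_2k\rceil$ successes are needed. Thus $CL$ encoders suffice, except with probability $2^{-3L}$.

### B. Simulating a Rounded Average

Let $\zeta$ be a coordinate of $z_{t,j}$, with $j\le n$. Unless the eigenvalue bound in property 2 fails, $P\zeta^2\le1/j$. By Bernstein's inequality, an encoder's average of $\zeta$ is then within $\tau=CL/\sqrt{jn}$ of $P\zeta$, except with probability $2^{-3L}$.

Start from the interval $[-1,1]$. A new encoder says whether its average exceeds the midpoint, and we keep the corresponding half. After $O(L)$ steps the interval is contained in a known interval $[y,y+\tau]$. If all the averages used were within $\tau$ of $P\zeta$, then $P\zeta\in[y-\tau,y+2\tau]$.

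One further encoder rounds its average without bias to the grid $y-2\tau+5\tau\mathbb Z$. If its average is also within $\tau$ of $P\zeta$, the result is $y-2\tau$ or $y+3\tau$, and one bit describes it.

### C. Error Analysis

Consider an ideal run in which the number of trials is unlimited and every rounded value is delivered. Section V-B applies to this run, because the grid spacing is $5\tau\lesssim(jn)^{-1/2}$. By a union bound, the actual run differs from it with probability at most $CL^3g\,2^{-3L}\lesssim1/(mn)\le\Theta$. Since the loss is at most $1$, Proposition 3 follows. ∎

### D. Proof of Theorem 1(b) and (c)

Let $m_0=\lceil CL^6\rceil$ with $C$ large, and first suppose that $m\ge m_0$. If $l\ge b$, use Proposition 2 with $u=n\wedge\lfloor l/b\rfloor$. Otherwise use Proposition 3. In both cases we can take $g\approx m$, and we have $u\approx l\wedge n$ and $J\approx m(l\wedge n)$.

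The bracket in (1) is at most $2$. It is also $\lesssim\sqrt{j/(mn)}+j/\sqrt{ml(n\vee j)}$. Hence it is $\lesssim\rho_{j\vee2}(m,n,l)$.

Next, for a large enough $C$, either $J>ml/L^C$ or $J\gtrsim mn$. So $\rho_J(m,n,l/L^C)\gtrsim1$. Finally, $1/(mn)\le2\Phi$. Together these give $\Theta\lesssim\Phi(m,n,l/L^C)$. If $n\le ml$, then $n\lesssim gu$, so the two-round version has the same guarantee.

Now suppose that $m<m_0$. If $n<m_0$ or $l<m_0b$, then $\rho_2(m,n,l/L^C)\gtrsim1$, and a constant estimate suffices. Otherwise the first encoder acts alone as $m_0$ virtual encoders, each with $\lfloor n/m_0\rfloor$ samples and $\lfloor l/m_0\rfloor\ge b$ bits. This does not increase $L$, and it reduces $n$, $mn$ and $ml$ by at most a factor $2m_0$. The case already proved gives the bound, and only one physical encoder speaks. ∎

## VII. Lower Bounds

**Lemma 3.** *For $2\le j\le k$, every blackboard protocol has worst-case $\ell^1$ risk at least $cL^{-1/2}\rho_j(m,n,l)$ on an alphabet of $j$ symbols.*

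Bounds of this form appear in [5], [6] under additional conditions, such as $m>(j/l)^2$. We need all regimes, so we give a proof by the Fisher information method of [2]; see also [4].

*Proof of Theorem 1(a).* Take a set $I$ attaining $\sigma_j$, and restrict $P$ to $\Delta_I$. Let $\tilde P$ be a point of $\Delta_I$ nearest to $\hat P$. Then $2\|\hat P-P\|\ge\|\tilde P-P\|\ge\sigma_j\|\tilde P-P\|_1$. Apply Lemma 3 and maximize over $j$. ∎

*Proof of Lemma 3.*

*1) The prior.* Let $h=\lfloor j/2\rfloor$. Label $2h$ symbols by $(v,\eta)$, with $1\le v\le h$ and $\eta=\pm1$, and put $P_\theta(v,\eta)=(1+\eta\theta_v)/(2h)$. Draw the $\theta_v$ independently with density $2\cos^2(\pi\theta_v)$ on $[-1/2,1/2]$. This density has Fisher information $4\pi^2$. With $\hat\theta_v=h(\hat P(v,1)-\hat P(v,-1))$, we have $\|\hat P-P_\theta\|_1\ge\|\hat\theta-\theta\|_1/h$.

Let $\Omega$ consist of all random coins and the label $v$ of every sample. It is independent of $\theta$. Given $\Omega$, the transcript $B$ is a function of the signs of the samples. Each event $\{B=y\}$ is a product $\prod_iK_i$, where $K_i$ concerns only the signs held by encoder $i$.

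*2) The case $j>ml$.* Given $\Omega$, the estimate takes at most $2^{ml}\le8^h$ values. The prior density is at most $2^h$, and an $\ell^1$ ball of radius $h/200$ has volume at most $(e/100)^h$. Hence $\mathbb P(\|\hat\theta-\theta\|_1\le h/200)\le(16e/100)^h\le1/2$. The risk is at least $1/400$.

*3) The Fisher information.* Condition on $\theta$ and $\Omega$. Let $\nu$ be the largest number of samples with a common label at one encoder. Let $S_i\in\mathbb R^h$ be the score of the signs of encoder $i$. Each sample contributes the centered term $\eta/(1+\eta\theta_v)\in[-2,2]$ to one coordinate. Hoeffding's lemma gives $\mathbb Ee^{\langle a,S_i\rangle}\le e^{2\nu\|a\|_2^2}$. By Jensen's inequality and optimization over $a$,
$$\|\mathbb E[S_i\mid K_i]\|_2^2\le8\nu\ln(1/\mathbb P(K_i)).$$

The score of $B$ is $\sum_i\mathbb E[S_i\mid B]$. Its terms are orthogonal in $L^2$, because the $S_i$ are centered and are independent both unconditionally and given $B$. Let $I_v$ be the Fisher information of $B$ about $\theta_v$. Since $\prod_i\mathbb P(K_i)=\mathbb P(B=y)$, the sum $\sum_vI_v$ is at most $8\nu$ times the entropy of $B$. Thus $\sum_vI_v\le8\nu ml$.

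Data processing also gives $\sum_vI_v\le4mn$. Moreover $\mathbb E\nu\le(e-1)n/h+\ln(mh)$, since $\nu$ is a maximum of $mh$ binomial variables with mean $n/h$. Therefore
$$\bar I:=\frac1h\sum_v\mathbb EI_v\le C\left(\frac{mn}j\wedge\frac{L\,ml(n\vee j)}{j^2}\right).$$

*4) From information to risk.* Let $\varpi$ be the density of $\theta_v$ given $B$, $\Omega$ and the other coordinates of $\theta$. Put $F=\int\varpi'^2/\varpi$, so that $\mathbb EF=\mathbb EI_v+4\pi^2$. Since $\varpi$ vanishes at the endpoints, $\|\varpi\|_\infty\le\frac12\int|\varpi'|\le\frac12\sqrt F$.

Every estimate of $\theta_v$ thus has conditional mean absolute error at least $1/(4\|\varpi\|_\infty)\ge1/(2\sqrt F)$. By Jensen's inequality, the risk is at least $\frac12(4\pi^2+\bar I)^{-1/2}$. For $j\le ml$, this is at least $cL^{-1/2}\rho_j$. ∎

## VIII. Discussions

Theorem 1 shows that the fat-shattering profile, which governs centralized uniform convergence, also governs its communication cost. We have not optimized the power of $L$, and we make no claim of computational efficiency.

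When $n2^l\ll k$, the profile no longer determines the rate. On $\{0,1\}^d$, compare the $\ell^2$ loss with the largest error in a Fourier coefficient. Both have $\sigma_j\approx j^{-1/2}$, by Parseval's identity and a random choice of signs. For $n=l=1$, random hashing as in [6] gives $\ell^\infty$ error $\lesssim m^{-1/2}$, and hence $\ell^2$ error $\lesssim m^{-1/4}$. A small constant Fourier error would identify a hidden parity, which requires $k^{\Omega(1)}$ terminals [18]. A general theory for this regime needs a different invariant.

It also remains open whether non-interactive protocols attain Theorem 1(b) for every norm. This extends a question raised in [6].

## Appendix A: Standard Tools

A class $\mathcal H$ *$\tau$-shatters* $I\subseteq\mathcal W$ if there are numbers $y_w$ with the following property. For every $\eta\in\{\pm1\}^I$, some $f\in\mathcal H$ satisfies $\eta_w(f(w)-y_w)\ge\tau$ for all $w\in I$. If $\mathcal H$ is convex and symmetric, we can take $y=0$, by using half the difference of the functions for $\eta$ and $-\eta$.

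**Fact 1** ([1]; see [19, Thm. 12.8]). *Suppose that $\mathcal H\subseteq[-1,1]^{\mathcal W}$ $\tau$-shatters no set of size $j\ge1$. Then $\mathcal H$ can be partitioned into at most $\exp(Cj\log^2(2k/(\tau\wedge1)))$ cells of sup-norm diameter at most $8\tau$. In particular, for $\tau\ge1/(mn)$ there are at most $2^{C_1jL^2}$ cells, where $C_1\ge1$ is absolute.*

**Fact 2** (matrix Chernoff bounds [20, Thm. 5.1.1]). *Let $H$ be a sum of independent positive semidefinite $D\times D$ matrices, each of operator norm at most $\varrho$. Then*
$$\mathbb E\lambda_{\max}(H)\le(e-1)\lambda_{\max}(\mathbb EH)+\varrho\ln D.$$
*If $\mathbb EH=I$, then $\mathbb P(\lambda_{\min}(H)\le1/2)\le De^{-1/(8\varrho)}$.*

Let $\mathcal F$ consist of the functions $w\mapsto\phi(x(w))$, where $\phi$ ranges over the dual unit ball of $\mathcal V$. This is a convex symmetric subset of $[-1,1]^{\mathcal W}$. If it $\tau$-shatters $I$, then $\|a\|\ge\tau\|a\|_1$ for every $a\in\mathcal V$ supported on $I$. Since $s_j>\sigma_j$, Fact 1 shows that for $j\ge2$,
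$$\mathcal F\text{ has a partition into at most }2^{C_1jL^2}\text{ cells of diameter at most }8s_j.\tag{7}$$

*Proof of (6).* For $j=2,4,\dots,J$, let $f^{(j)}$ be a fixed representative of the cell of $f$ in (7). Put $f^{(1)}=0$. The difference $f^{(2j)}-f^{(j)}$ is bounded by $16s_j$ and ranges over at most $2^{3C_1jL^2}$ functions. By the sub-Gaussian maximal inequality, it contributes at most $CLs_j\sqrt{jN}$ to $\mathbb E\sup_{f\in\mathcal F}\sum_a\epsilon_af(w_a)$. The difference $f-f^{(J)}$ contributes at most $8Ns_J$. Sum over the at most $L$ levels. ∎

## Appendix B: Proof of Lemma 1

Write $\mathcal F_G$ for the functions in $\mathcal F$ that vanish on $G$. Put $\lambda=10Ms_j$.

*1) Choosing $G$.* Start with $G=\emptyset$. As long as $|G|<M$ and $\mathcal F_G$ $(\lambda/|I|)$-shatters some set $I$ with $1\le|I|\le M$, add $I$ to $G$.

Suppose that the process ends with $|G|\ge M$. Then $G$ is a disjoint union of the added sets $I_1,I_2,\dots$, and $|G|<2M$. For $\eta\in\{\pm1\}^G$, choose $f_{i,\eta}\in\mathcal F_{I_1\cup\dots\cup I_{i-1}}$, depending only on $\eta|_{I_i}$, such that $\eta_wf_{i,\eta}(w)\ge\lambda/|I_i|$ on $I_i$. By convexity,
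$$f_\eta=\sum_i\frac{|I_i|}{|G|}f_{i,\eta}\in\mathcal F.$$

Let $\eta\ne\eta'$, and take a symbol $w$ at which they differ, in the first block where this happens. Earlier blocks contribute equally to $f_\eta(w)$ and $f_{\eta'}(w)$, and later blocks contribute zero. Hence
$$|f_\eta(w)-f_{\eta'}(w)|\ge2\lambda/|G|>8s_j.$$
This gives at least $2^M$ functions in distinct cells of (7), which is impossible.

So the process ends with $|G|<M$. For every $i\le M$, the class $\mathcal F_G$ then $(\lambda/i)$-shatters no set of size $i$. The case $i=1$ shows that $\|f\|_\infty<\lambda$ for all $f\in\mathcal F_G$.

*2) Functions that vanish on the sample.* Let $\mathcal F'$ consist of the $f\in\mathcal F_G$ that vanish at $S_1,\dots,S_M$. For each power of two $i\le M$, put
$$\nu_i=\max_{f\in\mathcal F'}\#\{a:|f(X_a)|>16\lambda/i\}.$$

By Fact 1, $\mathcal F_G$ has a partition into at most $2^{C_1iL^2}$ cells of diameter at most $8\lambda/i$. For each cell, fix a member $f_0$ and let $O=\{w:|f_0(w)|>8\lambda/i\}$. If the cell contains some $f\in\mathcal F'$, then $O$ contains no $S_a$, and it contains every symbol at which $|f|>16\lambda/i$.

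For a fixed $O$, condition on the unordered pairs $\{S_a,X_a\}$. The probability that no $S_a$ lies in $O$, while $X_a\in O$ for at least $v$ indices $a$, is at most $2^{-v}$. Therefore $\mathbb P(\nu_i\ge v)\le2^{C_1iL^2-v}$, and $(\mathbb E\nu_i^2)^{1/2}\le CiL^2$.

For $f\in\mathcal F'$, each value $|f(X_a)|$ is either at most $32\lambda/M$ or lies in $(16\lambda/i,32\lambda/i]$ for one of these $i$. By duality,
$$\operatorname{dist}\Big(\sum_ax(X_a),V\Big)=\max_{f\in\mathcal F'}\sum_af(X_a)\le32\lambda\Big(1+\sum_i\frac{\nu_i}i\Big).$$
There are $O(L)$ values of $i$. So the root mean square is at most $C\lambda L^3\lesssim js_j$. ∎

## Appendix C: Proof of Proposition 1

For $J=1$, take $\mathcal K=\mathcal W$ and $r=x$. Now let $J\ge2$. All batches of samples below are independent.

*1) Low-rank approximations.* For $j=2,4,\dots,J$, put $M=M_j$ and use $M$ samples to form the space $V$ of Lemma 1. Let $\Psi(w_1,\dots,w_M)$ be a vector of least norm in $\sum_ax(w_a)+V$. Use $2M$ more samples as $Y,Y'$ in Lemma 2, and define
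$$r^{(j)}=\frac1M\sum_{a\le M}\psi_a.$$
Modulo $V$, we have $\psi_a(w)=x(w)-\frac12(x(Y_a)+x(Y'_a))$. So $x-r^{(j)}$ is constant modulo $V$, and its values span at most $2M_j$ dimensions.

For fresh samples $X_a$, the sum $\sum_{a\le M}r^{(j)}(X_a)$ is the average of $\sum_a\psi_a(X_{a+i})$ over the $M$ cyclic shifts $i$. Apply Lemma 2 given $V$, and then Lemma 1. This gives $[\![\sum_{a\le M}r^{(j)}(X_a)]\!]\lesssim js_j$.

Inserting random signs costs at most a factor $3$. Indeed, given $r^{(j)}$, the centered part costs a factor $2$ by symmetrization, and the mean costs a factor $1$ by Jensen's inequality. Splitting a sum of length $N$ into $\lceil N/M\rceil$ pieces now gives
$$\Big[\!\!\Big[\sum_{a\le N}\epsilon_ar^{(j)}(X_a)\Big]\!\!\Big]\lesssim(N+j)s_j.\tag{8}$$
This also holds for $r^{(1)}:=x$, because $s_1\ge1/2$.

Put $r=r^{(J)}$, which gives property 4. Put $d_j=r^{(j)}-r^{(2j)}$ for $j=1,2,4,\dots,J/2$. Then $x=\sum_jd_j+r$, and the values of $d_j$ span at most $4M_{2j}$ dimensions.

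*2) The set $\mathcal K$.* For each level, take $N_j=\lceil16LM_{2j}\rceil$ samples $U_a$ and define
$$\Sigma_j^0=\sum_ad_j(U_a)d_j(U_a)^\top,\qquad\mathcal K=\{w:\ d_j(w)d_j(w)^\top\preceq\Sigma_j^0\text{ for all }j\}.$$

We use the leverage argument of [21]. For vectors $v_0,\dots,v_N$ and $\Gamma=\sum_av_av_a^\top$, the numbers $v_a^\top\Gamma^+v_a$ sum to the rank of $\Gamma$, where $\Gamma^+$ is the pseudoinverse. If $v_0^\top\Gamma^+v_0\le1/2$, then $v_0v_0^\top\preceq\Gamma/2$, and hence $v_0v_0^\top\preceq\sum_{a\ge1}v_av_a^\top$.

By exchangeability, a fresh sample violates the condition at level $j$ with probability at most $8M_{2j}/(N_j+1)\le1/(2L)$. There are at most $L$ levels, so property 1 follows.

*3) The coordinates.* Let $\tilde d_j=d_j\mathbf 1_{\mathcal K}$. Take $N_j$ more samples $U'_a$, and put
$$\Sigma_j=\Sigma_j^0+\sum_a\tilde d_j(U'_a)\tilde d_j(U'_a)^\top.$$
Let $D_j\le k\wedge4M_{2j}$ be its rank; a level of rank zero is omitted. Write $\Sigma_j=A_jA_j^\top$ with $A_j:\mathbb R^{D_j}\to\mathcal V$ injective. Since $\tilde d_j(w)\tilde d_j(w)^\top\preceq\Sigma_j$, there is a unique $z_j(w)$ with $A_jz_j(w)=\tilde d_j(w)$, and it satisfies $\|z_j(w)\|_2\le1$. This gives the required decomposition on $\mathcal K$.

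To bound $\beta_j$, condition on everything except the $U'_a$. Choose coordinates on the range of $\Sigma_j^0$ in which $\Sigma_j^0=I$. Put $v_a=\tilde d_j(U'_a)$ and $q=\lceil32L\rceil$. The matrix $H=qI+\sum_av_av_a^\top$ is a sum of $q+N_j$ independent positive semidefinite terms, each $\preceq I\preceq\mathbb EH/q$.

Apply Fact 2 to $(\mathbb EH)^{-1/2}H(\mathbb EH)^{-1/2}$. Except with probability $ke^{-q/8}\le2^{-3L}$, we obtain
$$q\Sigma_j\succeq H\succeq\tfrac12\mathbb EH\succeq\tfrac12N_j\,Q(\tilde d_j\tilde d_j^\top).$$
Thus $\beta_j\le2q/N_j\le1/j$, which completes property 2.

Given all the samples, $A_j\xi$ has the same law as $\sum_a\xi_ad_j(U_a)+\sum_a\xi'_a\tilde d_j(U'_a)$, where the $\xi_a,\xi'_a$ are independent standard Gaussians. Write each multiplier as a sign times its modulus. The contraction principle removes the moduli and the indicators $\mathbf 1_{\mathcal K}$, so
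$$\mathbb E\gamma(A_j)^2\le C\ln(2N_j)\,\Big[\!\!\Big[\sum_{a\le2N_j}\epsilon_ad_j(X_a)\Big]\!\!\Big]^2\lesssim(js_j)^2.$$
The last step uses (8), $s_{2j}\le s_j$ and $N_j\le CjL^3$. This is property 3.

Finally, the construction uses $3\sum_{j=2,4,\dots,J}M_j+2\sum_{j=1,2,4,\dots,J/2}N_j$ samples. This is at most $C_0(J-1)L^3$ for a large enough $C_0$. ∎
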